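# Packet Loss as a Kernel: Sharp Rates and Power Control for Gradient Exchange over Unreliable D2D Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the decentralized federated learning scheme of Wu et al., clients add up the gradients that survive a Rayleigh fading channel and never average their models. We ask what this rule learns, and how accurately. The success probability of a link is a Gaussian kernel of the two client positions. With uniform weights, the rule is therefore a randomly thinned kernel gradient descent whose target is each client's own optimal model. Suppose that these models vary with Hölder smoothness $s$ over a square, and that $N$ clients train for $T$ rounds. For Gaussian mean estimation on a grid, we prove that the best mean square error at constant transmit power is $\min\{1/T,(NT)^{-1/3}\}$, up to subpolynomial factors, for every $s\ge1$. We then prove that lowering the power in stages attains the minimax rate $(NT)^{-s/(s+1)}$, with no logarithmic loss, for a class of possibly nonconvex losses. No client needs to know any position or link quality. For path-loss exponents above two the rule can diverge, and randomizing the power restores the optimal rate.

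**Index Terms:** Decentralized federated learning, D2D networks, unreliable links, personalization, power control, minimax rates.

## I. Introduction

Decentralized federated learning (DFL) lets wireless devices train models over device-to-device (D2D) links without a server. In a sensor network, distance creates two difficulties at once: distant clients have different data, and the links between them lose more packets.

Wu, Xu, Zeng, Li and Liu [1] treat both difficulties by learning a topology under which every aggregated gradient is close to the global average. Their model has two particular features. Clients mix gradients and never mix models. Also, a packet crosses a distance $r$ with probability $\exp(-cr^2)$, where $c$ is inversely proportional to the transmit power. Together, these features make the channel apply a Gaussian kernel matrix to the gradients, in expectation. This raises our question: *can packet loss itself serve as a statistically optimal topology?*

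Several lines of work are relevant.

- **Model averaging.** Mixing weights have been designed for lossy links [2] and for heterogeneous data [3]. These methods aim at one common model.
- **Gradient mixing.** The closest work is the all-for-all method of Even, Massoulié and Scaman [4], who showed that mixing gradients through a positive semidefinite matrix learns personalized models. It assumes reliable links and known pairwise dissimilarities. Its bias bound does not benefit from smoothness beyond Lipschitz continuity.
- **Regression on graphs.** Gjorgjevski et al. [5] showed that averaging labels over random distance-dependent edges matches the Nadaraya–Watson estimator, for smoothness at most one. Higher smoothness has been handled by centralized spectral methods on a geometric graph [6].
- **Kernel methods.** With an exact kernel matrix, a single Gaussian bandwidth suffices for minimax rates [7]. Shrinking the bandwidth during least-squares gradient descent was proposed by Allerbo [8]. Coarse-to-fine residual correction is classical in interpolation [9], [10].

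We use the ideas of gradient mixing and shrinking bandwidth. The cited analyses do not cover an iteration whose kernel entries are replaced by fresh Bernoulli variables in every round. That noise accumulates in directions that the kernel barely damps, and it changes the attainable rate.

Our contributions are as follows. (1) We determine the exact error exponent of the uniformly weighted rule at constant power. It is $1/3$, however smooth the optimal models are. (2) We give a power schedule under which the same rule is minimax optimal for every smoothness and every path-loss exponent $\alpha\ge2$. (3) We show that for smoothness above two this rate is beyond the reach of model averaging, even with perfect links and an oracle topology.

## II. System Model

This section describes the learning rule and the channel. Both are taken from [1], except that we allow a general path-loss exponent.

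### A. Gradient exchange over unreliable D2D networks

Client $i\in[N]$ is located at $x_i\in\Omega=[0,1]^2$, and the positions are distinct. Its objective $f_i(w)=\mathbb E F(w,Z^i)$ has a minimizer $w_i^*\in\mathbb R^d$. It starts from $w_0^i=0$ and draws one independent sample $Z^i_t$ per round. We use the update of [1] with uniform mixing weights, which require no knowledge of the network:

$$w_{t+1}^i=w_t^i-\frac{\eta_t}{N}\sum_{j=1}^N\nabla F(w_t^j,Z_t^j)\odot m_t^{i,j}.\tag{1}$$

The mask $m_t^{i,j}\in\{0,1\}^d$ records which coordinates of the broadcast of $j$ reach $i$, and $m_t^{i,i}=\mathbf 1$.

### B. Transmission model

Under Rayleigh fading and orthogonal resources, a coordinate sent with power $P_{tx}$ arrives with probability

$$p^{i,j}=\exp\big(-\gamma_{th}\sigma^2|x_i-x_j|^\alpha/P_{tx}\big).$$

Here $\gamma_{th}$ is the decoding threshold and $\sigma^2$ is the noise power. Given the powers, receptions are independent of each other and of the samples. We write $P_{tx}=\gamma_{th}\sigma^2h^\alpha$ and call $h$ the *range*. For the value $\alpha=2$ used in [1], the link matrix is

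$$\mathbf P=\big[\exp(-|x_i-x_j|^2/h^2)\big]_{i,j}.\tag{2}$$

This matrix is positive definite. The expected update in (1) therefore vanishes only if $\nabla f_j(w^j)=0$ for every $j$. So the equilibrium consists of the clients' own optima, and we measure performance by

$$R=\frac1N\sum_{i=1}^N\mathbb E\|w_T^i-w_i^*\|^2.$$

This differs from the criterion of [1], which evaluates the average model on the global objective. Throughout, $n=NT$ is the total number of samples.

## III. Convergence Analysis

We first state our assumptions and then determine what constant power can achieve.

**Assumption 1 (Losses).** Each $\nabla f_i$ is $\beta$-Lipschitz, and $\langle\nabla f_i(w),w-w_i^*\rangle\ge\mu\|w-w_i^*\|^2$ for all $w$, where $\mu>0$.

**Assumption 2 (Bounded variance).** Stochastic gradients are unbiased, and $\mathbb E\|\nabla F(w,Z^i)-\nabla f_i(w)\|^2\le\xi^2$.

**Assumption 3 (Spatial heterogeneity).** We have $w_i^*=w^*(x_i)$ for a field $w^*:\mathbb R^2\to\mathbb R^d$ with $\|w^*\|_{C^s}\le B$, where $s>0$. That is, its derivatives of order at most $\lceil s\rceil-1$ are bounded by $B$, and those of the top order are $(s+1-\lceil s\rceil)$-Hölder with constant $B$.

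**Assumption 4 (Placement).** The square $\Omega$ is tiled by square cells of side $\delta$, each containing between $N\delta^2/\nu$ and $\nu N\delta^2$ clients.

The inequality in Assumption 1 is the restricted secant inequality. It holds for strongly convex losses and for some nonconvex ones. Only the minimizers must vary smoothly, so the curvatures of neighboring clients may be unrelated. By Chernoff's bound, Assumption 4 holds with high probability, with $\delta\asymp\sqrt{\log N/N}$, for independent positions whose density is bounded above and below.

For lower bounds we use the *Gaussian model*, in which $F(w,Z)=\frac12\|w-Z\|^2$ and $Z^i\sim\mathcal N(w_i^*,I)$. The *grid* has one client at the center of each cell, so that $\delta=N^{-1/2}$.

**Theorem 1 (Constant power).** Consider the Gaussian model on the grid, with $d=1$, $\alpha=2$, $s\ge1$ and $T\le N^s$. For a constant range $h$, let

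$$R^*(h)=\inf_{\eta_0,\dots,\eta_{T-1}\in[0,2N]}\ \sup_{\|w^*\|_{C^s}\le1}R .$$

For every $\kappa>0$ and all $n\ge n_0(s,\kappa)$, the following hold.

(a) For every $h>0$,
$$R^*(h)\ge n^{-\kappa}\min\{1/T,\ n^{-1/3}\}.$$

(b) If $n^\kappa\delta\le h\le1$ and $T\ge2\max\{\log n,hn^{1/3}\}$, then
$$R^*(h)\le n^{\kappa}\Big(\frac1{nh^2}+n^{-1/3}+h^{2s}\Big).$$

Consequently, for $2\log n\le T\le N^s$,

$$\inf_{h>0}R^*(h)=n^{o(1)}\min\{1/T,\ n^{-1/3}\}.\tag{3}$$

The proof is in the appendix. The restriction $\eta_t\le2N$ excludes only steps that make the mean update expansive.

**Remark 1.** Training alone gives error $1/T$. So once $T\ge\sqrt N$, no constant power improves polynomially on switching the radios off. The error also has a plateau. If $T\asymp\sqrt N$, every range $h=n^{-\theta}$ with $1/(6s)\le\theta<1/3$ gives $R^*(h)=n^{-1/3+o(1)}$.

**Remark 2.** The exponent has a simple explanation. Let $\tau=\pi h^2\sum_t\eta_t$ be the effective training time. Clients near the edge of the region hear fewer neighbors, which leaves a squared bias of about $h/\tau$. Erasures add a variance of about $\tau^2/(nh^2)$. Balancing the two gives $n^{-1/3}$, and $h$ cancels.

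## IV. Power Control

We now remove this barrier by controlling the transmit power. The first step deals with path-loss exponents above two.

**Proposition 1.** Let $\alpha\ge2$.

(a) If $\alpha>2$, there is a three-client Gaussian model at constant power in which the mean error of (1) tends to infinity for all deterministic steps $\eta_t\ge0$ with $\sum_t\eta_t=\infty$.

(b) Let $Y>0$ have the one-sided stable law $\mathbb Ee^{-uY}=\exp(-u^{2/\alpha})$ [11, Sec. XIII.6], with $Y=1$ if $\alpha=2$. If each sender uses the random power $\gamma_{th}\sigma^2h^\alpha/Y$, the link matrix is exactly (2). The mean power is $\Gamma(1+\alpha/2)\gamma_{th}\sigma^2h^\alpha$.

Both parts apply classical facts to this channel. Part (a) reflects the failure of positive definiteness of $\exp(-|x|^\alpha)$ for $\alpha>2$ [12], and part (b) is stable subordination. For $\alpha=4$, the multiplier $1/Y$ is twice the square of a standard normal variable.

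The second step is to shrink the range in stages, each with a constant effective training time $\tau$.

> **Algorithm 1: Gradient broadcast with decreasing power**
>
> **Input:** final range $h$, number of stages $L$, constants $q$ and $\tau$.
>
> For $\ell=1,\dots,L$:
>
> 1. Set $h_\ell=hq^{L-\ell}$, $\;T_\ell=\lfloor T(\frac1{2L}+2^{\ell-L-2})\rfloor$ and $\eta=\tau/(\pi h_\ell^2T_\ell)$.
> 2. In each of the next $T_\ell$ rounds, every client draws an independent copy of $Y$, broadcasts its stochastic gradient with power $\gamma_{th}\sigma^2h_\ell^\alpha/Y$, and applies (1) with step $\eta$.
>
> The stages use at most $T$ rounds. Any remaining rounds are idle.

**Theorem 2 (Decreasing power).** Let Assumptions 1–4 hold, let $\alpha\ge2$, and fix an integer $k>s$. There are constants $q\ge2$, $\tau$ and $C$, depending only on $k,s,\mu,\beta,\nu$, with the following property. If $\delta\le h\le q^{-L}$ and $T\ge CL$, then Algorithm 1 satisfies

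$$R\le C\Big(B^2q^{-2kL}+B^2h^{2s}+\frac{\xi^2+B^2}{nh^2}\Big).$$

**Corollary 1 (Minimax rate).** Fix $B$, $\xi$ and $0<\epsilon\le1/(2s+2)$. Suppose that $h:=n^{-1/(2s+2)}\ge\delta$ and $T\ge C\log n$, for a large enough constant $C$. Then Algorithm 1, using only ranges in $[h,n^\epsilon h]$, achieves

$$R=O\big(n^{-s/(s+1)}\big).$$

In the Gaussian model, no estimator has a better worst-case order, even if it is given all samples and all positions.

**Remark 3.** On the grid, $h\ge\delta$ is the condition $T\le N^s$ of Theorem 1. It is exactly the regime in which $n^{-s/(s+1)}\le1/T$. Varying the range by an arbitrarily small polynomial factor thus raises the exponent from $1/3$ to $s/(s+1)$. The lower bound in Corollary 1 is the classical nonparametric one [13].

## V. Comparison with Baselines

Our comparison is analytical, and we report no experiments. The main baseline is model averaging. In the Gaussian model, decentralized SGD with steps in $[0,1]$ and row-stochastic mixing outputs a nonnegative combination of samples with total weight at most one. The next statement adapts the classical limitation of nonnegative kernels to such methods.

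**Proposition 2.** Consider the Gaussian model on the grid with $d=4$. There is a fixed analytic field for which every method of the following form has $R\ge c\min\{1/T,n^{-2/3}\}$. Each client outputs $\sum_{j,t}a_{jt}Z_t^j$, where its weights are nonnegative, sum to at most one, and are independent of the samples.

The weights may depend on the positions and on the field itself. Table I collects the rates for the grid and $s\ge1$. Each applies when it is below the error $1/T$ of training alone.

**Table I. Mean square error with $n=NT$ samples**

| Method | Links | Network knowledge | Error |
|---|---|---|---|
| Rule (1), constant power | lossy | none | $n^{-1/3+o(1)}$ |
| All-for-all, bound of [4, Thm. 3] | reliable | pairwise dissimilarities | $\tilde O(n^{-1/2})$ |
| Model averaging, any topology | reliable | unrestricted | at best $n^{-2/3}$ |
| Algorithm 1 | lossy | none | $n^{-s/(s+1)}$ |

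The second row comes from inserting dissimilarities of order $|x_i-x_j|^2$ into the bound of [4]. Algorithm 1 improves on that bound for $s>1$, and on every method in Proposition 2 for $s>2$.

## VI. Conclusion

Gradient exchange over a fading channel is a kernel method for personalized learning, with the transmit power as its bandwidth. At constant power, erasures and the boundary of the region hold its error exponent at $1/3$. A decreasing power schedule, randomized when $\alpha>2$, makes it minimax optimal.

Theorem 1 concerns uniform weights and deterministic steps, and does not cover weights built from known positions. Algorithm 1 is tuned using $N$, $T$, $s$ and the constants $\mu,\beta,\nu$, and we have not optimized its constants. Adaptation to unknown $s$ and interference between broadcasts remain to be studied.

## Appendix

### A. Preliminaries

The constants $c,C>0$ may change from line to line and may depend on the Sobolev order $M$. Put $\langle a,b\rangle_N=\frac1N\sum_i\langle a^i,b^i\rangle$. Inside this product and its norm, a function stands for its values at the clients. Sobolev norms are taken on $\Omega$ unless indicated otherwise. Squared Hilbert norms are summed over coordinates, so no constant depends on $d$.

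We use three standard facts.

- *Interpolation* [14, Thm. 5.2]. For $0\le j\le M$, $\|u\|_{H^j}\le C\|u\|_{L^2}^{1-j/M}\|u\|_{H^M}^{j/M}$.
- *Extension* [15, Ch. VI]. There is one linear extension operator from $\Omega$ to $\mathbb R^2$ that is bounded on $L^2$ and on every $H^M$.
- *Mollification.* For $0<b\le1$, convolve $w^*$ at scale $b$ with a smooth compactly supported kernel that has enough vanishing moments. The result $w_b^*$ satisfies $\sup\|w^*-w_b^*\|\le CBb^s$ and $\sup\|D^jw_b^*\|\le C_jBb^{\min(0,s-j)}$.

**Lemma 1.** Under Assumption 4, for $M\ge2$ and $h\ge\delta$,

$$\|u\|_N\le C(\|u\|_{L^2}+h^M\|u\|_{H^M}),\qquad \|u\|_{L^2}\le C(\|u\|_N+h^M\|u\|_{H^M}).$$

*Proof.* Let $\bar u$ equal the mean of $u$ on each cell. Then $\|\bar u\|_N\asymp\|\bar u\|_{L^2}$. On a cell $Q$, the rescaled Sobolev and Poincaré inequalities give

$$\sup_Q|u-\bar u|^2\le C\sum_{j=1}^M\delta^{2j-2}\|D^ju\|_{L^2(Q)}^2 .$$

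Hence both $\|u-\bar u\|_N$ and $\|u-\bar u\|_{L^2}$ are at most $C\sum_{j=1}^M\delta^j\|u\|_{H^j}$. By interpolation and Young's inequality, this is at most $\epsilon\|u\|_{L^2}+C_\epsilon\delta^M\|u\|_{H^M}$ for any $\epsilon>0$. Taking $\epsilon$ small gives both claims. ∎

Let $K_h(x)=(\pi h^2)^{-1}e^{-|x|^2/h^2}$. Its reproducing kernel Hilbert space $\mathcal H$ has norm $\|u\|_{\mathcal H}^2=\int e^{h^2|\omega|^2/4}|\hat u(\omega)|^2d\omega$, with the unitary Fourier transform. Let $S$ be evaluation at the clients. Then

$$S^*g=\frac1N\sum_jK_h(\cdot-x_j)g^j,\qquad A:=SS^*=\frac{\mathbf P}{\pi Nh^2}.$$

Let $\delta\le h\le1$. The formula for the norm and Lemma 1 give

$$\|u\|_N+h^M\|u\|_{H^M}\le C\|u\|_{\mathcal H}.\tag{4}$$

For $u$ on $\mathbb R^2$, let $u_\flat$ retain only the frequencies $|\omega|\le1/h$. Since $e^{y/4}\le1+y\le2$ on $[0,1]$,

$$\|u_\flat\|_{\mathcal H}^2\le\min\big\{2\|u\|^2_{L^2(\mathbb R^2)},\ \|u\|^2_{L^2(\mathbb R^2)}+h^2\|\nabla u\|^2_{L^2(\mathbb R^2)}\big\}.\tag{5}$$

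Plancherel's theorem and Lemma 1 also give

$$\|u-u_\flat\|_N\le Ch^M\|u\|_{H^M(\mathbb R^2)}.\tag{6}$$

Finally, put $y_t^i=w_t^i-w_i^*$, $g_t^i=\nabla f_i(w_t^i)$ and $\gamma_t=\pi h^2\eta_t$. In a round with link matrix (2), the update is

$$y_{t+1}=y_t-\gamma_tAg_t+\zeta_t,\tag{7}$$

where $\zeta_t$ is a martingale difference. At a fixed receiver, the contributions of different senders are conditionally independent. Also $\sum_ip^{i,j}\le CNh^2$ when $h\ge\delta$. Therefore

$$\mathbb E\|\zeta_t\|_N^2\le\frac{\eta_t^2}{N^3}\sum_{i,j}p^{i,j}\big(\xi^2+\beta^2\mathbb E\|y_t^j\|^2\big)\le\frac{C\gamma_t^2}{Nh^2}\big(\xi^2+\mathbb E\|y_t\|_N^2\big).\tag{8}$$

### B. Proof of Theorem 1

Here $g_t=y_t$. By (7), the risk splits into a squared bias and a variance:

$$R=\Big\|\prod_t(I-\gamma_tA)w^*\Big\|_N^2+\sum_t\mathbb E\Big\|\prod_{t'>t}(I-\gamma_{t'}A)\zeta_t\Big\|_N^2.\tag{9}$$

Both bounds use the next lemma.

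**Lemma 2.** Fix $\kappa>0$. Suppose that $h\ge n^\kappa\delta$ and $b:=n^\kappa h\le1/4$. Let $u$ be smooth on $[-1,2]^2$, with $|u|+|\nabla u|\le C$ and $|D^ju|\le C_jb^{-j}$ for all $j$. Then for large $n$ we have $\|A\|\le1+b$, and some $u'\in\mathbb R^N$ satisfies

$$\|u-u'\|_N\le1/n,\qquad\langle u',A^{-1}(I-A)^2u'\rangle_N\le Cb.$$

*Proof.* By Poisson summation, every row sum of $A$ is at most $\sum_{z\in\mathbb Z^2}e^{-\pi^2|z|^2h^2/\delta^2}\le1+b$.

Let $\tilde u=\chi u$, where the smooth cutoff $\chi$ equals one on $\Omega$, vanishes beyond distance $b$ from $\Omega$, and has $|D^j\chi|\le C_jb^{-j}$. Set $u'=S\tilde u_\flat$. For large $M$, (6) gives $\|u-u'\|_N\le C(h/b)^M\le1/n$.

The operator $S^*A^{-1}S$ is an orthogonal projection. So (5) yields

$$\langle u',A^{-1}u'\rangle_N\le\|\tilde u_\flat\|_{\mathcal H}^2\le\|u\|_{L^2}^2+Cb+Ch^2/b\le\|u'\|_N^2+Cb .$$

The last step uses that the Riemann sum of $u^2$ has error $O(\delta)$. Adding $\langle u',(A-2I)u'\rangle_N\le(b-1)\|u'\|_N^2$ finishes the proof. ∎

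**Proof of (a).** It suffices to fix $\kappa<1/(24s)$, assume that some $h$ and some steps have worst-case risk at most

$$\varepsilon:=n^{-3\kappa}\min\{1/T,n^{-1/3}\},$$

and reach a contradiction for large $n$. Note that $\varepsilon\ge n^{-2}$.

Let $\Lambda=\sum_t\eta_t\le2n$ and $\tau=\pi h^2\Lambda$. Let $\Pi$ project onto the eigenspaces of $A$ with eigenvalues above $1/(2\tau)$. For every other eigenvalue $\lambda$ we have $\prod_t(1-\gamma_t\lambda)\ge1-\tau\lambda\ge1/2$. Hence (9) implies, for every field $u$,

$$\|u-\Pi u\|_N\le2\sqrt\varepsilon\,\|u\|_{C^s}.\tag{10}$$

*Step 1: the range is small.* Choose a multiple $a$ of $\delta$ in $[n^{-1/(12s)},2n^{-1/(12s)}]$. This is possible because $\delta\le n^{-1/(2s+2)}$. Write $x=(x^{(1)},x^{(2)})$, and let

$$u=\cos(\pi x^{(1)}/a),\qquad v=S^*A^{-1}\Pi u .$$

Then (10) gives $\|u-v\|_N\le Cn^{-1/12}$. Since $\|A^{-1}\Pi u\|_N\le2\tau$, we also have $\sup|\partial_1^Mv|\le C\tau h^{-2-M}\le Cnh^{-M}$.

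The $M$th difference with step $a$ in the first coordinate maps $u$ to $(-2)^Mu$. Apply it to $u=(u-v)+v$ and take the root mean square over the left half of the grid. This gives $c\le o(1)+Cn(a/h)^M$. Choosing $M>24s$ shows that

$$h\le n^{-1/(24s)}.\tag{11}$$

*Step 2: erasures limit the training time.* Let $D=\max\{1,Nh^2\}$, so that $\|\mathbf P\|\le CD$. The conditional covariance of $\zeta_t$ is

$$\frac{\eta_t^2}{N^2}\Big[\mathbf P^2+\operatorname{diag}_i\Big(\sum_jp^{i,j}(1-p^{i,j})\big(1+(y_t^j)^2\big)\Big)\Big]\succeq\frac{cD\eta_t^2}{N^2}I .$$

To see the inequality, suppose first that $h\le\delta/2$. Then the off-diagonal row sums of $\mathbf P$ are below $0.1$, so $\mathbf P\succeq0.9I$. Otherwise, by (11), every client has at least $cD$ others at distances in $[h,4h]$, and the diagonal term suffices.

Let $t_0\ge0$ be the least index with $\sum_{t>t_0}\eta_t\le N/4$. Then $\sum_{t\ge t_0}\eta_t\ge\min\{\Lambda,N/4\}$. Since $\operatorname{tr}\mathbf P=N$, at least $N/2$ eigenvalues of $\mathbf P$ lie in $[0,2]$. On their eigenspaces, the products in the variance term of (9) are at least $1/2$ for $t\ge t_0$. By Cauchy–Schwarz,

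$$\varepsilon\ge\frac{cD}{N^2}\sum_{t\ge t_0}\eta_t^2\ge\frac{cD}{T}\min\{\Lambda/N,1/4\}^2 .$$

Because $\varepsilon T\le n^{-3\kappa}$, the minimum must equal $\Lambda/N$. Applying (10) to $u=1$ shows that $\Pi\ne0$, and so $\Lambda/N\ge c/D$. It follows that $D\ge cn^{3\kappa}$. Thus $D=Nh^2$ and $\tau=\pi D\Lambda/N$, and we obtain

$$h\ge n^\kappa\delta,\qquad c\le\tau\le Ch\sqrt{n\varepsilon},\qquad h\ge n^{-1/3}.\tag{12}$$

*Step 3: the boundary requires a longer time.* Let $u$ be a fixed smooth, compactly supported function equal to $\exp(x^{(1)})$ on $[-1,2]^2$. By (11) and (12), Lemma 2 applies with $b=n^\kappa h$. With the resulting $u'$, define

$$\phi=A^{-1}\Pi u',\qquad v=S^*\phi,\qquad\rho=u-v .$$

By (10) and Lemma 2,

$$\|\rho\|_N\le C\sqrt\varepsilon,\qquad\|\phi-\Pi u'\|_N^2\le C\tau b,\qquad\|v\|_{\mathcal H}^2\le\langle u',A^{-1}u'\rangle_N\le C.\tag{13}$$

The second bound uses $1/\lambda\le2\tau$ on the range of $\Pi$. The third uses $1/\lambda\le2+(1-\lambda)^2/\lambda$.

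By (4), $\|\rho\|_{H^M}\le Ch^{-M}$ for every $M$. For large $M$, Lemma 1 at scale $\delta$ gives

$$\|\rho\|_{L^2}\le C\big(\sqrt\varepsilon+(\delta/h)^M\big)\le C\sqrt\varepsilon .$$

Interpolation with large $M$ then gives $\|\rho\|_{H^j}\le n^\kappa\sqrt\varepsilon\,h^{-j}$ for $j\le3$. Applying Lemma 1 to $\partial_1\rho$ with order two, we get

$$\|\partial_1\rho\|_N\le Cn^\kappa\sqrt\varepsilon/h.\tag{14}$$

Since $\partial_1K_h$ is odd,

$$\langle\phi,\partial_1v\rangle_N=\frac1{N^2}\sum_{i,j}\phi^i\phi^j\,\partial_1K_h(x_i-x_j)=0 .$$

This is a discrete counterpart of a quadratic identity from radiative transfer [16]. We have $\partial_1u=u$ on $\Omega$ and $\|A\|\le2$. Also $\|\phi\|_N\le Cn^{1/4}$ by (12) and (13). Therefore

$$\langle\phi,\partial_1\rho\rangle_N=\langle\phi,u\rangle_N\ge\tfrac12\|\Pi u'\|_N^2-\|\phi\|_N/n\ge c.\tag{15}$$

We now show that the left side of (15) tends to zero. Let $u_0=\chi_0u$. The smooth cutoff $\chi_0$ is supported in the interior of $\Omega$, equals one at distance at least $b$ from the boundary, and has $|D^j\chi_0|\le C_jb^{-j}$. By (12) and (13),

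$$\|\phi-u_0\|_N^2\le C(\tau b+\varepsilon+b)\le C\tau b .$$

Combining this with (12) and (14),

$$\langle\phi-u_0,\partial_1\rho\rangle_N^2\le C\tau b\,n^{2\kappa}\varepsilon/h^2\le Cn^{3\kappa+1/2}\varepsilon^{3/2}\le Cn^{-3\kappa/2}.$$

The remaining part is

$$\langle u_0,\partial_1\rho\rangle_N=\langle1,\partial_1(u_0\rho)\rangle_N-\langle\partial_1u_0,\rho\rangle_N .$$

The last term is $O(\sqrt{\varepsilon/b})=o(1)$. The function $\partial_1(u_0\rho)$ is compactly supported in $\Omega$, has integral zero, and has $H^M$ norm at most $Ch^{-M-1}$. By Poisson summation, its grid average is $O(\delta^Mh^{-M-1})$ for $M\ge3$. By (12), this is $o(1)$ for large $M$. This contradicts (15). ∎

**Proof of (b).** Put $b=n^{\kappa/(4s)}h$. If $b>1/4$, zero steps satisfy the claim. Otherwise apply Lemma 2, with exponent $\kappa/(4s)$, to $u=w_b^*$.

Take $\tau=\max\{\log n,hn^{1/3}\}$ and $\gamma_t=\tau/T\le1/2$. Then $0\preceq I-\gamma_tA\preceq I$. Considering $\lambda\ge1/2$ and $\lambda<1/2$ separately, every eigenvalue satisfies

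$$(1-\gamma_t\lambda)^{2T}\le e^{-2\tau\lambda}\le e^{-\tau}+\frac{2(1-\lambda)^2}{\tau\lambda}.$$

So the squared bias is at most $C(b^{2s}+1/n+b/\tau)$.

Let $V=\sum_t\mathbb E\|\zeta_t\|_N^2$, which bounds the variance in every round. Then $\mathbb E\|y_t\|_N^2\le1+V$, and (8) gives $V\le C\tau^2(2+V)/(nh^2)$. Moreover,

$$\frac{\tau^2}{nh^2}\le\frac{\log^2n}{nh^2}+n^{-1/3}=o(1).$$

Hence $V\le C\tau^2/(nh^2)$, and (b) follows. ∎

**Proof of (3).** The lower bound is (a). If $T\le n^{1/3-2\kappa}$, use (b) with $h=n^{-1/3}$. Otherwise let $h\to0$ with $\eta_t=N/(t+1)$. Each client then computes its sample mean, with risk $1/T\le n^{2\kappa}\min\{1/T,n^{-1/3}\}$. Since $\kappa$ is arbitrary, (3) follows. ∎

### C. Proof of Theorem 2

By Proposition 1(b), (7) and (8) hold in stage $\ell$ with range $h_\ell$. Below, $S$ and $\mathcal H$ refer to the current stage.

Split the models as $w_t^i=v_t(x_i)+e_t^i$, where

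$$v_0=0,\qquad v_{t+1}=v_t-\gamma_tS^*g_t,\qquad e_t=\sum_{t'<t}\zeta_{t'} .$$

Thus $v_t$ is a smooth function and $e_t$ is a martingale. Put $r_t^i=v_t(x_i)-w_i^*$, so that $y_t=r_t+e_t$, and let $\mathcal E=\max_t\|e_t\|_N$.

Steps 1 and 2 hold on every sample path. Until $q\ge2$ and $\tau\ge1$ are chosen, constants do not depend on them. The condition $T\ge CL$ will make $\gamma=\tau/T_\ell$ as small as required.

*Step 1: one stage.* Suppose the stage runs from time $t_0$ to time $t_1$, and let $z_t=v_t-v_{t_0}\in\mathcal H$. For any $u\in\mathcal H$, put $\rho=r_{t_0}+Su$. Then $S(z_t-u)=y_t-e_t-\rho$, and so

$$\|z_{t+1}-u\|_{\mathcal H}^2=\|z_t-u\|_{\mathcal H}^2-2\gamma\langle g_t,y_t-e_t-\rho\rangle_N+\gamma^2\|S^*g_t\|_{\mathcal H}^2 .$$

By Assumption 1, the inner product is at least $\frac{3\mu}4\|y_t\|_N^2-\frac{\beta^2}\mu\|e_t+\rho\|_N^2$. By (4), the last term is at most $\frac{\gamma\mu}2\|y_t\|_N^2$ for small $\gamma$. Summing over the stage gives

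$$\|z_{t_1}-u\|_{\mathcal H}^2+\mu\gamma\sum_{t_0\le t<t_1}\|y_t\|_N^2\le\|u\|_{\mathcal H}^2+C\tau(\|\rho\|_N+\mathcal E)^2.\tag{16}$$

To pass to the last iterate, let $\Phi(r)=\frac1N\sum_i[f_i(w_i^*+r^i)-f_i(w_i^*)]$. Assumption 1 gives $\frac\mu2\|r\|_N^2\le\Phi(r)\le\frac\beta2\|r\|_N^2$. Let $\tilde g_t^i=\nabla f_i(w_i^*+r_t^i)$, so that $\|g_t-\tilde g_t\|_N\le\beta\mathcal E$. For small $\gamma$, smoothness and (4) yield

$$\begin{aligned}\Phi(r_{t+1})-\Phi(r_t)&\le-\gamma\langle S^*\tilde g_t,S^*g_t\rangle_{\mathcal H}+\tfrac\gamma2\|S^*g_t\|_{\mathcal H}^2\\&\le\tfrac\gamma2\|S^*(g_t-\tilde g_t)\|_{\mathcal H}^2\le C\gamma\mathcal E^2 .\end{aligned}$$

Sum this from the round that minimizes $\|y_t\|_N$ in (16). We obtain

$$\|r_{t_1}\|_N\le C\big(\tau^{-1/2}\|u\|_{\mathcal H}+\|\rho\|_N+\sqrt\tau\,\mathcal E\big).\tag{17}$$

*Step 2: contraction across stages.* Let $M=2k+2$. At the end of stage $\ell$, define the error, the roughness at the next scale, and their combination by

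$$a_\ell=\|r\|_N,\qquad b_\ell=(h_\ell/q)^M\|v\|_{H^M},\qquad U_\ell=a_\ell+\sqrt\tau\,b_\ell .$$

Initially $a_0\le B$ and $b_0=0$.

In stage $\ell$, let $\psi=w^*_{h_\ell}-v_{t_0}$ on $\Omega$. By mollification,

$$\|\psi+r_{t_0}\|_N\le CBh_\ell^s,\qquad h_\ell^M\|\psi\|_{H^M}\le b_{\ell-1}+CBh_\ell^s .$$

Extend $\psi$ to $\tilde\psi$ on $\mathbb R^2$, and choose $u=\tilde\psi_\flat$. By (5), $\|u\|_{\mathcal H}\le C\|\psi\|_{L^2}$. Lemma 1 and (6) therefore give

$$\|u\|_{\mathcal H}\le C(a_{\ell-1}+b_{\ell-1}+Bh_\ell^s),\qquad\|\rho\|_N\le C(b_{\ell-1}+Bh_\ell^s).\tag{18}$$

Write $\epsilon_\ell=Bh_\ell^s+\mathcal E$. From (17) and (18),

$$a_\ell\le C\big(\tau^{-1/2}U_{\ell-1}+\sqrt\tau\,\epsilon_\ell\big).$$

From (4), (16) and (18),

$$b_\ell\le q^{-M}\big(b_{\ell-1}+C\|z_{t_1}\|_{\mathcal H}\big)\le Cq^{-M}\big(U_{\ell-1}+\sqrt\tau\,\epsilon_\ell\big).$$

Thus, for a constant $C_1$ independent of $q$ and $\tau$,

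$$U_\ell\le C_1\big(\tau^{-1/2}+\tau^{1/2}q^{-M}\big)U_{\ell-1}+C_1\tau\epsilon_\ell .$$

Choose $q=\max\{2,2C_1\}$ and $\tau=q^M$. The coefficient of $U_{\ell-1}$ is then at most $q^{-k}$. From now on, constants may depend on $q$ and $\tau$. Since $k>s$, iteration gives

$$U_\ell\le Bq^{-k\ell}+C(Bh_\ell^s+\mathcal E).\tag{19}$$

*Step 3: the accumulated noise.* By (16), (18) and (19), every stage satisfies $\gamma\sum_t\|y_t\|_N^2\le C(B^2+\mathcal E^2)$. The schedule gives $h_\ell^2T_\ell\ge2^{L-\ell-3}h^2T$. Doob's inequality and (8) now yield

$$\mathbb E\mathcal E^2\le4\sum_t\mathbb E\|\zeta_t\|_N^2\le\sum_{\ell=1}^L\frac{C(\xi^2+B^2+\mathbb E\mathcal E^2)}{Nh_\ell^2T_\ell}\le\frac{C(\xi^2+B^2+\mathbb E\mathcal E^2)}{nh^2}.$$

The left side is finite, by (7), (8) and induction on $t$. Every cell contains a client, so $Nh^2\ge N\delta^2\ge1$ and $nh^2\ge T$. When $T$ exceeds a large constant, the last term can be absorbed, giving

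$$\mathbb E\mathcal E^2\le C(\xi^2+B^2)/(nh^2).$$

The final error is at most $U_L+\mathcal E$, so (19) proves the theorem. ∎

### D. Proofs of Corollary 1 and the propositions

**Corollary 1.** For the upper bound, take $k>\max\{s,1/\epsilon\}$ and $L=\lfloor\epsilon\log_qn\rfloor$ in Theorem 2. Then $q^{-2kL}=O(n^{-2})$, and the other two terms are $O(n^{-s/(s+1)})$.

For the lower bound, tile $\Omega$ by squares of side $b\in[4h,8h]$. In each square place a rescaled smooth bump, equal to $\pm cb^s$ on the concentric square of half the side. For small $c$, all these fields satisfy Assumption 3. By Assumption 4, flipping one sign changes the field by $\Theta(b^{2s+2})$ in squared $\|\cdot\|_N$ norm. The corresponding Kullback–Leibler divergence is $O(nb^{2s+2})=O(1)$. Assouad's lemma [17, Thm. 2.12] says that any estimator must then get a constant fraction of the $b^{-2}$ signs wrong on average. Hence its worst-case risk is at least $cb^{2s}$. ∎

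**Proposition 1.** For (a), place three clients on a line with spacing $\epsilon h$. The quadratic form of the link matrix at $(1,-2,1)$ is

$$6-8e^{-\epsilon^\alpha}+2e^{-(2\epsilon)^\alpha}=(8-2^{\alpha+1})\epsilon^\alpha+o(\epsilon^\alpha).$$

This is negative for small $\epsilon$, so the matrix has an eigenvalue $-\lambda<0$. Take $(w_i^*)$ to be a corresponding eigenvector. The mean error is multiplied by $\prod_t(1+\eta_t\lambda/3)$, which tends to infinity.

For (b), the success probability at distance $r$ is $\mathbb E\exp(-Y(r/h)^\alpha)=\exp(-r^2/h^2)$. Also $\mathbb E[1/Y]=\int_0^\infty\exp(-u^{2/\alpha})\,du=\Gamma(1+\alpha/2)$. ∎

**Proposition 2.** Take the unit-norm field

$$w^*(x)=2^{-1/2}\big(\cos x^{(1)},\sin x^{(1)},\cos x^{(2)},\sin x^{(2)}\big).$$

Fix a client $i$ and condition on its weights. Let $a_j=\sum_ta_{jt}$, and let $\epsilon$ be the norm of its bias. Projecting the bias onto $w_i^*$ gives

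$$\epsilon\ge1-\sum_ja_j+\frac12\sum_ja_j\|w_i^*-w_j^*\|^2\ge1-\sum_ja_j+c\sum_ja_j|x_i-x_j|^2 .$$

If $\epsilon>1/4$, we are done. Otherwise, weight at least $1/2$ lies within distance $C\sqrt\epsilon$ of $x_i$. That disc holds at most $C(T+n\epsilon)$ samples. By Cauchy–Schwarz, the variance is at least $c/(T+n\epsilon)$. Finally,

$$\epsilon^2+\frac{c}{T+n\epsilon}\ge c'\min\{1/T,n^{-2/3}\}.\qquad∎$$
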